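# THE NUMBER OF EXCEPTIONAL MEASUREMENT MATRICES FOR SIGNAL RECOVERY WITH TIGHT FRAMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian $m\times n$ matrix with enough rows is likely to satisfy the restricted isometry property adapted to a tight frame $D$ (D-RIP), provided that $D$ is fixed in advance. In this paper, we draw $L$ independent Gaussian matrices first and ask how many can fail for a frame chosen afterwards. If $m\ge C\delta^{-2}(s\log(ed/s)+\log L)$, then with high probability every tight frame of $d$ vectors has D-RIP constant $\delta_s<\delta$ for all but $O(nd/(\delta^2m))$ of the matrices. For $m\le n/4$, no sufficiently long list of matrices improves this order. Recovery itself fails less often. If $0<\eta<1$ and $e^{C/\eta}(k\log(en/k)+\log L)\le m\le n$, then with high probability, for every tight frame of any size, $l_1$-analysis is stable at sparsity $k$ for all but $(1+\eta)n^2/(2m)$ of the matrices. The constant $1/2$ is sharp when $m=o(n)$. We also show that if $m\ge C(k\log(en/k)+\log L)$, then with high probability a nonconvex decoder that does not know the frame stably recovers all but $O(n^2/m)$ of $L$ signals that are nearly $k$-sparse in a common tight frame.

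2010 *Mathematics subject classification*: primary 94A12; secondary 42C15, 60B20.

*Keywords and phrases*: compressed sensing, $l_1$-analysis, D-restricted isometry property, tight frames, universality.

## 1. Introduction

Compressed sensing uses sparsity to recover a signal $f\in\mathbb R^n$ from data
$$y=Af+z,\qquad \|z\|_2\le\epsilon,$$
where the measurement matrix $A\in\mathbb R^{m\times n}$ has far fewer rows than columns. When $f$ itself is nearly $k$-sparse, the usual guarantees for $l_1$-minimisation rest on the restricted isometry property of Candès and Tao [7]. Cai and Zhang [5] found the sufficient condition $\delta_{tk}<\sqrt{(t-1)/t}$, which is sharp for $t\ge4/3$.

Many signals become sparse only after a redundant transform. A matrix $D\in\mathbb R^{n\times d}$ is a *tight frame* if $DD^*=I$. For signals with $D^*f$ nearly sparse, Candès *et al.* [6] studied the $l_1$-analysis program
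$$\hat f\in\operatorname*{argmin}_{\tilde f\in\mathbb R^n}\|D^*\tilde f\|_1\quad\text{subject to }\|A\tilde f-y\|_2\le\epsilon \tag{1.1}$$
by means of the following property.

**Definition 1.1** (D-RIP). For a matrix $D$ with $n$ rows, let $\Sigma_s(D)$ be the set of vectors $Dv$ in which $v$ has at most $s$ nonzero entries. The D-RIP constant $\delta_s(A,D)$ is the least $\delta\ge0$ such that
$$(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2\quad\text{for all }u\in\Sigma_s(D).$$

Write $\sigma_k(x)$ for the $l_1$-distance from $x$ to the $k$-sparse vectors. It was proved in [6] that $\delta_{2k}<0.08$ implies
$$\|\hat f-f\|_2\le C'\epsilon+C''\frac{\sigma_k(D^*f)}{\sqrt k}. \tag{1.2}$$
Wu and Li [23] and Zhang and Li [24] relaxed the hypothesis to $\delta_{\lceil tk\rceil}<\sqrt{(t-1)/t}$ with $t>1$, for an arbitrary tight frame.

The matrices that meet this hypothesis are usually random, and then the word 'arbitrary' needs care. As recalled in [23], a matrix satisfying a suitable concentration inequality has the D-RIP with high probability once $m\gtrsim s\log(d/s)$. This universality [2, 6] requires the frame to be chosen before the matrix. The same is true of the direct estimates for Gaussian matrices in [13, 16] and the results for block diagonal matrices in [11]. The order cannot be reversed, because any matrix with $m<n$ annihilates a vector of some orthonormal basis. This suggests the following question.

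*Given a list $A_1,\dots,A_L$ of measurement matrices, how many can fail for a single tight frame? In particular, how long must a list be to contain a good matrix for every tight frame?*

We have not found this question in the literature. It arises whenever a frame is learned from the measurements to which it is then applied. A union bound, as in Newman's derandomisation [18], treats any finite family of frames. It does not extend to all frames by approximation, since $\delta_2(A,D)$ is discontinuous in $D$: two nearly equal columns put the direction of their difference into $\Sigma_2(D)$. Subspace designs [15] give an algebraic analogue in which the frame is replaced by a single subspace.

The closest work on recovery concerns blind compressed sensing, where the dictionary is unknown. Gleichman and Eldar [14] use one measurement matrix and constrain the dictionary. Silva *et al.* [19] and Aghagolzadeh and Radha [1] use several matrices and prove uniqueness for exactly sparse signals, under richness or randomness assumptions on those signals.

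Our aim is to answer the question, both for the D-RIP and for the estimate (1.2). The two answers differ. For a list of independent Gaussian matrices, the following hold with high probability, simultaneously for all frames.

- If $m\ge C\delta^{-2}(s\log(ed/s)+\log L)$, the condition $\delta_s<\delta$ has at most $Cnd/(\delta^2m)$ exceptions. For $m\le n/4$ and sufficiently long lists, this is optimal up to the constant (Theorem 3.1).
- If $0<\eta<1$ and $e^{C/\eta}(k\log(en/k)+\log L)\le m\le n$, the estimate (1.2), with $C'=e^{C/\eta}$ and $C''=1$, has at most $(1+\eta)n^2/(2m)$ exceptions, whatever $d$ is. For any list, some orthonormal basis produces at least $\min\{L,n^2/(2m)-n\}$ exceptions (Theorem 3.2).

Thus redundancy multiplies the number of matrices that can violate the D-RIP. Yet when $m=o(n)$ and $k\log(en/k)+\log L=o(m)$, it has no first-order effect on the number that can fail to recover. Theorem 3.3 gives a related stability estimate for an unknown frame, with no richness assumption on the signals.

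Section 2 contains the lemmas. The theorems are stated and proved in Section 3.

We use the following notation. The letters $C$ and $c$ denote positive absolute constants whose values may change. A *Gaussian list* consists of independent matrices $A_1,\dots,A_L\in\mathbb R^{m\times n}$ with independent $N(0,1/m)$ entries. The operator, Hilbert–Schmidt and subgaussian norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\psi_2}$. The Gaussian width of a set $\Omega$ is $w(\Omega)=\mathbb E\sup_{x\in\Omega}\langle g,x\rangle$, with $g$ a standard Gaussian vector. Finally,
$$\Delta_s(A,D)=\max\{|\|Au\|_2-1| : u\in\Sigma_s(D),\ \|u\|_2=1\},$$
with $\Delta_s(A,0)=0$. Note that $\delta_s\le2\Delta_s+\Delta_s^2$.

## 2. Some useful lemmas

The first lemma replaces approximation of the frame by a count of sign patterns. Its proof combines Dudley's random sampling argument [10] with a theorem of Warren [22, Theorem 3]: any $r\ge p$ real polynomials of degree at most two in $p$ variables realise at most $(8er/p)^p$ sign patterns in $\{-1,1\}^r$. The covering bounds in [25] apply more generally, but contain a logarithm of the ambient dimension that we need to avoid.

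**Lemma 2.1.** *Let $P:\mathbb R^p\to\mathbb R^N$ be a polynomial map of degree at most two, and let $\Omega$ be a nonempty set of unit vectors in its image. Then $w(\Omega)\le C\sqrt p$.*

*Proof.* Let $0<\theta\le2$, and take $M\ge2$ points of $\Omega$ at mutual distances at least $\theta$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\theta/\pi$. Put $r=p+\lceil2\pi\theta^{-1}\log M\rceil$. Since $\binom M2e^{-r\theta/\pi}<1$, some $r$ such hyperplanes avoid all the points and separate every pair.

Composing their linear forms with $P$ gives $r$ polynomials with at least $M$ sign patterns. With $a=p^{-1}\log M$, Warren's theorem yields
$$e^a\le8e(2+2\pi a/\theta)\le\frac{16e\pi}{\theta}(1+a)\le\frac{32e\pi}{\theta}e^{a/2}.$$
Hence $M\le(C/\theta)^{2p}$. Dudley's entropy integral [21, Section 8.1] now gives
$$w(\Omega)\le C\int_0^2\sqrt{p\log(C/\theta)}\,d\theta\le C\sqrt p.\qquad\square$$

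We quote two facts from [17, Theorems 1.3 and 4.1], where they are attributed to Schechtman, and to Talagrand and Dirksen, respectively.

**Lemma 2.2.**

(i) *Let $A\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries, and put $Z(u)=\|Au\|_2-\|u\|_2$. Then $\|Z(u)-Z(u')\|_{\psi_2}\le Cm^{-1/2}\|u-u'\|_2$ for all $u,u'$.*

(ii) *Let a random process $X$ on a bounded set $\Omega\subset\mathbb R^N$ satisfy $\|X(u)-X(u')\|_{\psi_2}\le a\|u-u'\|_2$. For $\tau\ge0$, with probability at least $1-e^{-\tau^2}$,*
$$\sup_{u,u'\in\Omega}|X(u)-X(u')|\le Ca\,(w(\Omega)+\tau\operatorname{diam}\Omega).$$

The next inequality is central. Its term $nd$, which pays for the freedom to choose the frame, occurs only once for the whole list.

**Lemma 2.3.** *Let $1\le s\le d$ and $\Lambda=s\log(ed/s)+\log L$. With probability at least $1-e^{-nd}$, a Gaussian list satisfies*
$$m\sum_{i\in I}\Delta_s(A_i,F)^2\le C(nd+|I|\Lambda) \tag{2.1}$$
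*for every $F\in\mathbb R^{n\times d}$ and every $I\subset\{1,\dots,L\}$.*

*Proof.* Fix a set $I$ of size $q\ge1$. For each $i\in I$, fix a sign $\xi_i$ and a set $S_i\subset\{1,\dots,d\}$ of size $s$. Let $\Omega$ consist of all tuples $u=(Fv_i)_{i\in I}$ of Euclidean norm one, where $F$ is arbitrary and $v_i$ is supported on $S_i$. This set is symmetric and lies in the image of a quadratic map in $nd+qs$ variables. By Lemma 2.1,
$$w(\Omega\cup\{0\})=w(\Omega)\le C\sqrt{nd+qs}.$$

Put $Z_i(x)=\|A_ix\|_2-\|x\|_2$ and
$$X(u)=\sum_{i\in I}\xi_i(Z_i(u_i)-\mathbb EZ_i(u_i)).$$
The summands are independent and centred. Lemma 2.2(i) therefore gives $\|X(u)-X(u')\|_{\psi_2}\le Cm^{-1/2}\|u-u'\|_2$. It also gives $\sum_i|\mathbb EZ_i(u_i)|\le C\sqrt{q/m}$ on $\Omega$.

Apply Lemma 2.2(ii) on $\Omega\cup\{0\}$ with $\tau^2=nd+q(\Lambda+\log4)$. Since $X(0)=0$ and $\Lambda\ge s\ge1$, we obtain
$$\sup_{u\in\Omega}\sum_{i\in I}\xi_iZ_i(u_i)\le C\sqrt{(nd+q\Lambda)/m}$$
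except with probability $e^{-\tau^2}$. For each $q$, there are at most $(2e^\Lambda)^q$ choices of $I$, the signs and the supports. The total failure probability is thus at most $\sum_{q\ge1}2^{-q}e^{-nd}=e^{-nd}$.

Outside this event, homogeneity gives
$$\sum_{i\in I}|Z_i(u_i)|\le C\sqrt{(nd+|I|\Lambda)/m}\,\Big(\sum_{i\in I}\|u_i\|_2^2\Big)^{1/2}$$
for all $F$, $I$ and $u_i\in\Sigma_s(F)$. To obtain (2.1), take $u_i$ to be $\Delta_s(A_i,F)$ times a unit vector attaining $\Delta_s(A_i,F)$. □

To remove the dependence on $d$, we merge the vectors of a tight frame into $O(n)$ signed sums. The proof adapts the lower barrier of Batson, Spielman and Srivastava [3]. Their method selects and reweights vectors, whereas merging never increases the $l_1$-norm of the coefficients.

**Lemma 2.4.** *For every tight frame $D\in\mathbb R^{n\times d}$ there are matrices $F_D\in\mathbb R^{n\times576n}$ and $R_D\in\mathbb R^{576n\times d}$ such that*
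$$F_DR_DD^*=I,\qquad\|F_D\|\le2,$$
*and each column of $R_D$ is a standard basis vector up to sign.*

*Proof.* If $d\le576n$, pad $D$ with zero columns and let $R_D$ be the inclusion. Otherwise, start from the columns of $D$ and repeatedly replace two vectors $a,b$ by one of $a\pm b$, until $576n$ vectors remain.

Let $w_1,\dots,w_M$ be the current vectors and $W=\sum_jw_jw_j^*$. We maintain a number $\lambda\in[1/4,1/2]$ for which $W-\lambda I$ is positive definite and
$$\Phi=\operatorname{tr}(W-\lambda I)^{-1}\le4n.$$
Initially $W=I$, $\lambda=1/2$ and $\Phi=2n$. We claim that a step with $M>576n$ vectors can lower $\lambda$ by $\kappa=144n/M^2$ while multiplying $\Phi$ by at most $1+\kappa$. The sum of $\kappa$ over all steps is at most $1/4$, so the claim preserves $\lambda\ge1/4$ and $\Phi\le2ne^{1/4}\le4n$.

Put $\lambda'=\lambda-\kappa$ and $B=(W-\lambda'I)^{-1}$. Comparing eigenvalues gives
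$$\operatorname{tr}B\le\Phi-\kappa\operatorname{tr}B^2. \tag{2.2}$$
With $\Gamma=\Phi+\operatorname{tr}B^2$, we also have
$$\sum_j\|B^{1/2}w_j\|_2^2=n+\lambda'\operatorname{tr}B\le3n,\qquad\sum_j\|Bw_j\|_2^2=\operatorname{tr}B+\lambda'\operatorname{tr}B^2\le\Gamma.$$
By Markov's inequality, at least $M/3$ of the vectors satisfy both
$$\|B^{1/2}w_j\|_2^2\le9n/M\quad\text{and}\quad\|Bw_j\|_2^2\le3\Gamma/M.$$
Let $a,b$ be two of them. Merging them changes $W$ into $W_\pm=W\pm(ab^*+ba^*)$.

Set $Y=B^{1/2}(ab^*+ba^*)B^{1/2}$. Then
$$\|Y\|\le\frac{18n}M\le\frac12,\qquad\operatorname{tr}BY^2=\|B^{1/2}Y\|_{\rm HS}^2\le4\cdot\frac{3\Gamma}{M}\cdot\frac{9n}{M}=\frac34\kappa\Gamma.$$
Hence both matrices $W_\pm-\lambda'I=B^{-1/2}(I\pm Y)B^{-1/2}$ are positive definite. By (2.2), the average of the traces of their inverses is
$$\operatorname{tr}B(I-Y^2)^{-1}\le\operatorname{tr}B+\tfrac43\operatorname{tr}BY^2\le\Phi-\kappa\operatorname{tr}B^2+\kappa\Gamma=(1+\kappa)\Phi.$$
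One of the two signs therefore proves the claim.

The final vectors are the columns of $DR_D^*$, where $R_D$ has the required form, and the least eigenvalue of $W=DR_D^*R_DD^*$ is at least $1/4$. Take $F_D=W^{-1}DR_D^*$. Then $F_DR_DD^*=I$ and $F_DF_D^*=W^{-1}$. □

The usual decomposition into blocks now applies to two frames at once.

**Lemma 2.5.** *Let $D,D'$ be tight frames for $\mathbb R^n$, let $F=[F_D,F_{D'}]\in\mathbb R^{n\times1152n}$, and let $\Delta=\Delta_{3s}(A,F)$ for an integer $s\ge1$. For all $f,f'\in\mathbb R^n$, the vector $u=f-f'$ satisfies*
$$|\|Au\|_2-\|u\|_2|\le\Delta\|u\|_2+6(1+\Delta)\frac{\sigma_s(D^*f)+\sigma_s(D'^*f')}{\sqrt s}.$$

*Proof.* Put $\sigma=\sigma_s(D^*f)+\sigma_s(D'^*f')$. The matrices $R_D$ and $R_{D'}$ increase neither support sizes nor $l_1$-norms. Thus $u=F(x+v)$, where $x$ is $2s$-sparse and $\|v\|_1\le\sigma$.

Split $v$ into blocks $v_0,v_1,\dots$ of $s$ entries, in decreasing order of magnitude. Then $\|v_j\|_2\le\|v_{j-1}\|_1/\sqrt s$ for $j\ge1$. Since $\|F\|\le3$,
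$$b:=\sum_{j\ge1}\|Fv_j\|_2\le3\sigma/\sqrt s.$$
The vector $u_0=F(x+v_0)$ and all the $Fv_j$ lie in $\Sigma_{3s}(F)$. Hence $\|u-u_0\|_2\le b$ and $\|A(u-u_0)\|_2\le(1+\Delta)b$. It follows that
$$|\|Au\|_2-\|u\|_2|\le\Delta\|u_0\|_2+(2+\Delta)b\le\Delta\|u\|_2+2(1+\Delta)b.\qquad\square$$

The constant $1/2$ in Theorem 3.2 comes from the next lemma. It shows that the tuples of vectors that are compressible in a common tight frame lie close to a few orbits of the orthogonal group $O(n)$. We use the signed hashing of [9] and Maurey's empirical method [8].

**Lemma 2.6.** *Let $1\le k\le n$. Let $\mathcal T$ be the set of $n\times q$ matrices $H$ with unit columns $h_i$ such that, for some tight frame $D$ of any size, $\|D^*h_i\|_1\le4\sqrt k$ for all $i$. For $0<\theta\le1$ there is a set $\mathcal N\subset\mathcal T$ such that every $H\in\mathcal T$ is within Hilbert–Schmidt distance $5\theta\sqrt q$ of $\mathcal N$ and*
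$$\log|\mathcal N|\le\frac{n^2}{2}\log\frac C\theta+\frac{Cqk}{\theta^2}\log\frac{en}k.$$

*Proof.* Take $H\in\mathcal T$ with frame $D=[g_1,\dots,g_d]$, and put $N=\lceil2n/\theta^2\rceil$. Let $R\in\mathbb R^{N\times d}$ have independent columns $r_a$, uniformly distributed on the signed standard basis vectors, and put $Q=RD^*$. For a unit vector $h$ and $x=D^*h$,
$$(Q^*Q-I)h=\sum_{a<b}\langle r_a,r_b\rangle(x_bg_a+x_ag_b).$$
The variables $\langle r_a,r_b\rangle$ with $a<b$ are centred and uncorrelated, with variance $1/N$. Since $\|x\|_2=1$ and $\sum_a\|g_a\|_2^2=n$, this gives
$$\mathbb E\|(Q^*Q-I)h\|_2^2\le2n/N\le\theta^2.$$
Fix $R$ for which $\|(Q^*Q-I)H\|_{\rm HS}\le\theta\sqrt q$. Write $Q=V(Q^*Q)^{1/2}$ with $V^*V=I$. As $|\sqrt\mu-1|\le|\mu-1|$ for $\mu\ge0$,
$$\|QH-VH\|_{\rm HS}\le\theta\sqrt q.$$

Each column of $QH$ lies in the $l_1$-ball of radius $4\sqrt k$ in $\mathbb R^N$, so it is the mean of a random vertex of that ball. An average of $j=\lceil16k/\theta^2\rceil$ independent copies of this vertex has mean squared error at most $16k/j\le\theta^2$. The number of possible averages is at most
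$$\binom{2N+j}{j}\le(e(1+2N/j))^j\le(2en/k)^j.$$
There is therefore a set $\mathcal Y$ of $N\times q$ matrices, independent of $H$ and $D$, with
$$\log|\mathcal Y|\le Cqk\theta^{-2}\log(en/k),$$
such that every $H\in\mathcal T$ satisfies $\|VH-Y\|_{\rm HS}\le2\theta\sqrt q$ for some isometry $V$ and some $Y\in\mathcal Y$.

For each $Y$ that occurs, fix one corresponding pair $(H_Y,V_Y)$. Any other pair $(H,V)$ corresponding to $Y$ satisfies
$$2q-2\operatorname{tr}(H^*V^*V_YH_Y)=\|VH-V_YH_Y\|_{\rm HS}^2\le16\theta^2q.$$
The contraction $V^*V_Y$ is a convex combination of orthogonal matrices. Hence $\|H-UH_Y\|_{\rm HS}\le4\theta\sqrt q$ for some $U\in O(n)$.

Finally, $O(n)$ has a $\theta$-net $\mathcal U$ in operator norm with at most $2(1+2\pi/\theta)^{n(n-1)/2}$ elements (compare [20]). Indeed, the exponential map is $1$-Lipschitz on skew-symmetric matrices and maps their ball of radius $\pi$ onto $SO(n)$. Take $\mathcal N=\{U_0H_Y:U_0\in\mathcal U\}$, with $Y$ ranging over the matrices that occur. This set lies in $\mathcal T$, because $\mathcal T$ is invariant under $O(n)$. □

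Our last lemma finds one vector that is distorted by many given matrices.

**Lemma 2.7.** *Let $E\subset\mathbb R^n$ be a subspace of dimension $N\ge2m$, let $0<\delta<1$, and let $1\le q\le\max\{1,N/(500\delta^2m)\}$. For any $A_1,\dots,A_q\in\mathbb R^{m\times n}$ there is a unit vector $u\in E$ such that $|\|A_iu\|_2^2-1|\ge\delta$ for at least $q/48$ indices $i$.*

*Proof.* If $qm<N$, take $u$ in the common kernel. Otherwise $q\ge2$, and the hypothesis forces $\delta<1/2$.

Put $\rho=m/N\le1/2$. Let $M_i$ be the compression of $A_i^*A_i$ to $E$, and let $P_i$ be the orthogonal projection onto its range. A uniformly random unit vector $x\in E$ has $\mathbb E\|P_ix\|_2^2\le\rho$. By Markov's inequality and averaging, we can fix $x$ so that $\|P_ix\|_2^2\le3\rho/2$ for at least $q/3$ indices. If at least $q/6$ of these have $\langle M_ix,x\rangle<1/2$, take $u=x$. If not, there is a set $J$ of at least $q/6$ of them with $\langle M_ix,x\rangle\ge1/2$.

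For $i\in J$, put $b_i=(M_i-I)x$. Then $\|b_i\|_2\ge\|(I-P_i)x\|_2\ge1/2$. Moreover,
$$\tfrac12\le\langle M_ix,P_ix\rangle\le\|M_ix\|_2\sqrt{3\rho/2}.$$
Thus $3\|b_i\|_2\ge\|b_i\|_2+1\ge\|M_ix\|_2\ge(6\rho)^{-1/2}$, and so $\|b_i\|_2\ge1/(8\sqrt\rho)$.

With independent random signs $\xi_j$, set
$$v=|J|^{-1/2}\sum_{j\in J}\xi_jb_j/\|b_j\|_2.$$
Since $\mathbb E\|v\|_2^2=1$, we have $\|v\|_2^2\le4$ with probability at least $3/4$. For each $i\in J$, conditioning on the other signs shows that $|\langle b_i,v\rangle|\ge\|b_i\|_2/\sqrt q$ with probability at least $1/2$. Hence some choice of signs gives $\|v\|_2^2\le4$ and the latter inequality for at least $|J|/4\ge q/24$ indices.

For such an index, the form $Q_i(u)=\|A_iu\|_2^2-\|u\|_2^2$ satisfies
$$|Q_i(x+v)-Q_i(x-v)|=4|\langle b_i,v\rangle|\ge\frac1{2\sqrt{\rho q}}>10\delta\ge\delta(\|x+v\|_2^2+\|x-v\|_2^2).$$
So $|Q_i(u)|>\delta\|u\|_2^2$ for one of $u=x\pm v$. One of these two vectors works for at least $q/48$ indices, and we normalise it. □

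## 3. Main results

We first count the exceptions to the D-RIP.

**Theorem 3.1.** *There are absolute constants $C_0\ge1$ and $c_0>0$ with the following properties. Let $n\le d$, $1\le s\le d$ and $0<\delta<1$.*

(i) *Suppose that $m\ge C_0\delta^{-2}(s\log(ed/s)+\log L)$. With probability at least $1-e^{-nd}$, a Gaussian list satisfies*
$$\#\{i:\delta_s(A_i,D)\ge\delta\}\le C_0\frac{nd}{\delta^2m}$$
*simultaneously for all $D\in\mathbb R^{n\times d}$, and in particular for all tight frames of this size.*

(ii) *Suppose that $\delta^{-2}\le m\le n/4$. For any $A_1,\dots,A_L\in\mathbb R^{m\times n}$ there is a tight frame $D\in\mathbb R^{n\times d}$ with*
$$\#\{i:\delta_s(A_i,D)\ge\delta\}\ge\min\Big\{L,\ c_0\frac{nd}{\delta^2m}\Big\}.$$

*Proof.* (i) Let $I$ be the set being counted. For $i\in I$ we have $\Delta_s(A_i,D)\ge\delta/3$. On the event of Lemma 2.3,
$$m|I|\delta^2/9\le C(nd+|I|\Lambda).$$
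If $C_0\ge18C$, the term $C|I|\Lambda$ is at most half of the left side, and the result follows.

(ii) Put $r=\lfloor d/n\rfloor$ and
$$q_0=\max\{1,\lfloor n/(1000\delta^2m)\rfloor\}\ge n/(2000\delta^2m).$$
We construct $r$ orthonormal bases $U_1,\dots,U_r$. In each basis, the first $\lceil n/2\rceil$ vectors are chosen one at a time, and the rest are arbitrary. This gives at least $d/4$ steps. At each step, the orthogonal complement of the earlier vectors of the current basis has dimension at least $n/2\ge2m$.

Call $A_i$ a *survivor* if $|\|A_iu\|_2^2-1|<\delta$ for every vector $u$ chosen so far. When there are $j\ge1$ survivors, choose the next vector by applying Lemma 2.7 to $\min\{j,q_0\}$ of them. Every such step removes at least one survivor.

Suppose that a survivor remains at the end. Then at most $q_0-1\le n/1000\le d/8$ steps begin with fewer than $q_0$ survivors. At least $d/8$ steps therefore remove at least $q_0/48$ survivors each. In either case, the number of matrices removed is at least $\min\{L,10^{-6}nd/(\delta^2m)\}$.

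Let $D$ be $r^{-1/2}[U_1,\dots,U_r]$, padded with $d-rn$ zero columns. This is a tight frame, and every removed matrix has $\delta_s(A_i,D)\ge\delta_1(A_i,D)\ge\delta$. □

We next count the exceptions to stable recovery. From now on, $1\le k\le n$ and
$$\Lambda_k=k\log(en/k)+\log L.$$
We shall apply Lemma 2.3 with $1152n$ columns and order $3s$, where $k\le s\le2n$. The parameter $\Lambda$ in that lemma then satisfies
$$\Lambda=3s\log(384en/s)+\log L\le21(s/k)\Lambda_k. \tag{3.1}$$

**Theorem 3.2.** *There is an absolute constant $C_1$ with the following properties.*

(i) *Let $0<\eta<1$, put $K=e^{C_1/\eta}$, and suppose that $K\Lambda_k\le m\le n$. With probability at least $1-2e^{-n^2}$, a Gaussian list has the following property. For every tight frame $D$ for $\mathbb R^n$, of any size, there is a set $J$ with*
$$|J|\le(1+\eta)\frac{n^2}{2m}$$
*such that, for all $i\notin J$, all $f\in\mathbb R^n$ and all $\|z\|_2\le\epsilon$, every solution of* (1.1) *with $A=A_i$ and $y=A_if+z$ satisfies*
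$$\|\hat f-f\|_2\le K\epsilon+\frac{\sigma_k(D^*f)}{\sqrt k}. \tag{3.2}$$

(ii) *For any $A_1,\dots,A_L\in\mathbb R^{m\times n}$ there is an orthonormal basis $D$ such that at least $\min\{L,n^2/(2m)-n\}$ of the matrices annihilate a column of $D$. With such a matrix, no decoder recovers all signals $f$ for which $D^*f$ is $1$-sparse.*

*Proof.* (i) Let $\theta\in(0,1)$ be a number to be chosen in terms of $\eta$, and assume that $m\ge\theta^{-2}\Lambda_k$. No constant $C$ below depends on $\theta$.

Call $A_i$ *good* for $D$ if $\|A_ih\|_2\ge\theta\|h\|_2$ whenever $\|D^*h\|_1\le4\sqrt k\|h\|_2$. This is a form of the robust width property of [4]. We first check that it implies (3.2). Put $h=\hat f-f$, and let $T$ index the $k$ entries of $D^*f$ of largest magnitude. From $\|D^*\hat f\|_1\le\|D^*f\|_1$ we obtain
$$\|(D^*h)_{T^c}\|_1\le\|(D^*h)_T\|_1+2\sigma_k(D^*f).$$
Since $\|D^*h\|_2=\|h\|_2$, it follows that
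$$\|D^*h\|_1\le2\sqrt k\|h\|_2+2\sigma_k(D^*f).$$
If $\|D^*h\|_1>4\sqrt k\|h\|_2$, this gives $\|h\|_2\le\sigma_k(D^*f)/\sqrt k$. Otherwise $\theta\|h\|_2\le\|A_ih\|_2\le2\epsilon$. So a good matrix satisfies (3.2), provided that $K\ge2/\theta$.

Put $q=\lfloor(1+\eta)n^2/(2m)\rfloor+1$. Then
$$(1+\eta)n^2/2<qm\le2n^2. \tag{3.3}$$
We must show that no frame has $q$ matrices that are not good, and we may assume that $q\le L$. Take $\mathcal T$ and $\mathcal N$ from Lemma 2.6. Our assumption on $m$ gives
$$\log(L^q|\mathcal N|)\le\frac{n^2}2\log\frac C\theta+Cqm. \tag{3.4}$$

Set $s=\lceil k/\theta^2\rceil$, so that $s\le2k/\theta^2\le2n$. By Lemma 2.3, (3.1) and (3.3), with probability at least $1-e^{-n^2}$,
$$\sum_{i\in I}(1+\Delta_{3s}(A_i,F))^2\le Cq\quad\text{for all }F\in\mathbb R^{n\times1152n}\text{ and all }|I|=q. \tag{3.5}$$

Suppose that (3.5) holds and that $q$ matrices, indexed by $I$, are not good for some $D$. There are then unit vectors $h_i$, for $i\in I$, with
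$$\|D^*h_i\|_1\le4\sqrt k\quad\text{and}\quad\|A_ih_i\|_2<\theta.$$
In increasing order of $i$, they form a matrix $H\in\mathcal T$. Choose $H'\in\mathcal N$ with $\|H-H'\|_{\rm HS}\le5\theta\sqrt q$, and let $D'$ be a frame witnessing $H'\in\mathcal T$. Lemma 2.5, with $F=[F_D,F_{D'}]$, gives
$$\|A_i(h_i-h_i')\|_2\le(1+\Delta_{3s}(A_i,F))(\|h_i-h_i'\|_2+48\theta).$$
By the Cauchy–Schwarz inequality and (3.5), there is an absolute constant $C_2$ such that
$$\sum_{i\in I}\|A_ih_i'\|_2\le C_2\theta q. \tag{3.6}$$

We now bound the probability of (3.6) for fixed $I$ and $H'$. The vectors $A_ih_i'$ are independent, with law $N(0,m^{-1}I_m)$. Their density is at most $(m/2\pi)^{m/2}$, and $\|x\|_2\ge\|x\|_1/\sqrt m$ on $\mathbb R^m$. Hence, for $\tau>0$,
$$\mathbb E\exp\Big(-\frac m\tau\|A_ih_i'\|_2\Big)\le\Big(\frac m{2\pi}\Big)^{m/2}\Big(\frac{2\tau}{\sqrt m}\Big)^m\le\tau^m.$$
Markov's inequality with $\tau=C_2\theta$ shows that (3.6) has probability at most $(eC_2\theta)^{qm}$.

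By (3.3) and (3.4), the probability that (3.6) holds for some $I$ and some $H'\in\mathcal N$ is at most
$$\exp\Big(C_3n^2-\Big(qm-\frac{n^2}2\Big)\log\frac1\theta\Big)\le\exp\Big(n^2\Big(C_3-\frac\eta2\log\frac1\theta\Big)\Big),$$
where $C_3>0$ is absolute. Choose $\theta=e^{-2(C_3+1)/\eta}$, which makes this at most $e^{-n^2}$. With $C_1=4(C_3+1)$ we have $K=\theta^{-2}\ge2/\theta$, and (i) follows.

(ii) Choose the basis vectors successively. When the orthogonal complement of the earlier vectors has dimension $j+1$, it contains a unit vector annihilated by any prescribed $\lfloor j/m\rfloor$ matrices. Use new matrices at each step, for as long as any remain. The count follows from
$$\sum_{j=0}^{n-1}\Big\lfloor\frac jm\Big\rfloor\ge\sum_{j=0}^{n-1}\frac{j-m+1}{m}\ge\frac{n^2}{2m}-n.$$
If $A_i$ annihilates a column $g$ of $D$, then $g$ and $-g$ give the same data. □

The preceding theorem allows (1.1) to be run with a frame learned from the data. The next one compares two reconstructions that use different frames.

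**Theorem 3.3.** *There is an absolute constant $C_4$ such that, if $m\ge C_4\Lambda_k$, a Gaussian list has the following property with probability at least $1-e^{-n^2}$. For any two tight frames $D,D'$ for $\mathbb R^n$, of any sizes, there is a set $J$ with $|J|\le C_4n^2/m$ such that*
$$\|f-f'\|_2\le2\|A_i(f-f')\|_2+18\,\frac{\sigma_k(D^*f)+\sigma_k(D'^*f')}{\sqrt k} \tag{3.7}$$
*for all $i\notin J$ and all $f,f'\in\mathbb R^n$.*

*In particular, let $y_i=A_if_i+z_i$ with $\|z_i\|_2\le\epsilon$, and consider the problem*
$$\inf_{\tilde D\tilde D^*=I,\ \tilde f_1,\dots,\tilde f_L}\ \sum_{i=1}^L\sigma_k(\tilde D^*\tilde f_i)\quad\text{subject to }\|A_i\tilde f_i-y_i\|_2\le\epsilon\text{ for all }i. \tag{3.8}$$
*If a feasible point $(\hat D,\hat f_1,\dots,\hat f_L)$ has value within $\gamma$ of the infimum, then for every tight frame $D$ there is a set $J$ with $|J|\le C_4n^2/m$ such that*
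$$\sum_{i\notin J}\|\hat f_i-f_i\|_2\le4L\epsilon+\frac{18}{\sqrt k}\Big(\gamma+2\sum_{i=1}^L\sigma_k(D^*f_i)\Big).$$

*Proof.* Put $F=[F_D,F_{D'}]$ and $J=\{i:\Delta_{3k}(A_i,F)>1/2\}$. On the event of Lemma 2.3, which does not depend on the frames, (3.1) gives
$$m|J|/4\le C(n^2+|J|\Lambda_k).$$
For large enough $C_4$, this implies $|J|\le C_4n^2/m$. For $i\notin J$, Lemma 2.5 with $s=k$ gives (3.7).

The point $(D,f_1,\dots,f_L)$ is feasible for (3.8), so
$$\sum_i\sigma_k(\hat D^*\hat f_i)\le\gamma+\sum_i\sigma_k(D^*f_i).$$
Apply (3.7) with $D'=\hat D$, use $\|A_i(\hat f_i-f_i)\|_2\le2\epsilon$, and sum over $i\notin J$. □

We can now determine how long a list must be to serve every tight frame.

**Corollary 3.4.**

(i) *Let $n\le d$, $1\le s\le d$, $0<\delta<1$ and $3C_0\delta^{-2}s\log(ed/s)\le m\le n/4$. Consider lists of $m\times n$ matrices that contain, for every tight frame $D\in\mathbb R^{n\times d}$, a matrix with $\delta_s(A_i,D)<\delta$. The shortest such list has length between $c_0nd/(\delta^2m)$ and $2C_0nd/(\delta^2m)$.*

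(ii) *Let $n\to\infty$ with $m/n\to0$ and $k\log(en/k)/m\to0$. Consider lists of $m\times n$ matrices that contain, for every tight frame $D$ for $\mathbb R^n$, a matrix for which* (1.1) *with $\epsilon=0$ recovers every $f$ with $k$-sparse $D^*f$. The shortest such list has length $(\frac12+o(1))n^2/m$.*

*Proof.* The lower bounds are parts (ii) of Theorems 3.1 and 3.2.

For the upper bound in (i), take $L=\lfloor C_0nd/(\delta^2m)\rfloor+1$. Then $L\le nd+1$, so $\log L\le2\log(ed)\le2s\log(ed/s)$, and Theorem 3.1(i) applies.

For (ii), fix $\eta\in(0,1)$ and take $L=\lfloor(1+\eta)n^2/(2m)\rfloor+1$. Then $\log L\le2k\log(en/k)$, so Theorem 3.2(i) applies for large $n$. Now let $\eta\to0$. □

**Remark 3.5.**

(a) Take $s=\lceil tk\rceil$ and $\delta=\sqrt{(t-1)/t}$ in Corollary 3.4(i). In the range of that corollary, the shortest list that meets the condition of [23] for every tight frame has length of order $\frac{t}{t-1}\cdot\frac{nd}{m}$. When $d$ is much larger than $n$, this far exceeds the length needed for recovery.

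(b) In the range of Corollary 3.4(i), fix a failure probability $\beta\in(0,1)$ and suppose also that $m\ge C\delta^{-2}\log(1/\beta)$. By Theorem 3.1, exactly
$$\log_2\frac{nd}{\beta\delta^2m}+O(1)$$
random bits are necessary and sufficient to sample a matrix that, for each fixed tight frame in $\mathbb R^{n\times d}$, has $\delta_s<\delta$ with probability at least $1-\beta$. For sufficiency, sample uniformly from a suitable fixed list. By contrast, the concentration inequality used in [6], with failure probability $Ce^{-cm}$ for each vector, requires a number of bits of order at least $m$. Indeed, a sampler using $b$ bits annihilates some nonzero vector with probability at least $2^{-b}$.

(c) The constant $1/2$ depends on tightness. Let $m<n$, and take $n$ disjoint groups of $\lfloor(n-1)/m\rfloor$ matrices from a sufficiently long Gaussian list. Choose a uniformly random unit vector in the common kernel of each group. These vectors are independent and uniform on the sphere, so they almost surely form a basis. Each is $1$-sparse for the analysis operator of the dual basis. Thus, without tightness, about $n^2/m$ matrices can fail when $m=o(n)$.

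(d) For $m\le n/4$ and $L\ge n^2/m$, Theorem 3.2(ii) shows that the order $n^2/m$ in Theorem 3.3 is optimal, even for a decoder that knows the frame. The order $k\log(en/k)$ for the number of rows is already necessary for stable recovery when $D=I$ [12].

(e) Our lists are not explicit, and we give no efficient algorithm for the nonconvex problem (3.8). We have not tried to optimise the dependence of $K$ on $\eta$.
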